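\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\drm}{\mathrm d}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{The Number of Affine Equilibria in the $n$-agent Mean-Variance Investment Game over a Random Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the affine closed-loop equilibria of the $n$-agent mean-variance game of Liang, Xiong and Yang. The horizon is exponentially distributed, risk aversion depends on wealth, and each agent is compared with the average. We allow strategies to depend on the whole wealth vector. A single agent has at most three equilibrium slopes, so combining single-agent solutions gives at most $3^n$ slope profiles. We show that, for every $n\ge2$, there is a nonempty open set of parameters with at least $2^{\lfloor n^2/4\rfloor}$ isolated equilibria. For large $n$ divisible by four, even identical agents can have $2^{n^2/4-O(n\log n)}$ isolated asymmetric equilibria. The exponent has the right order: when the stocks are independent or the agents are identical, there are at most $2^{48n^2}$ isolated affine equilibria. For arbitrary parameters there are at most $2^{O(n^2\log n)}$. Our examples have weak competition and are tuned, depending on $n$, close to a resonance.

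\medskip
\noindent\textit{MSC2020 Codes}: Primary 91A15, 91G10; Secondary 93E20, 14P25.

\medskip
\noindent\textit{Keywords}: mean-variance criterion; closed-loop equilibrium; random horizon; relative performance; number of equilibria
\end{abstract}

\section{Introduction}

A dynamic mean-variance investor would like to revise tomorrow the plan that is best today. Following \citet{strotz}, one may regard the investor's successive selves as players and look for an equilibrium among them. \citet{basak} solved the resulting portfolio problem for constant risk aversion, and \citet{bmz} solved it for risk aversion that depends on wealth. \citet{bkm} developed the general extended Hamilton-Jacobi-Bellman system; see \citet{hezhou} for a survey. Such equilibria need not be unique. \citet{landriault} found that, over an exponentially distributed horizon, the equilibrium fraction of wealth held in the stock solves a cubic equation.

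Competition adds a second layer to the game. \citet{lz} studied investors with relative performance concerns under expected utility, and \citet{guan} considered mean-variance insurers. \citet{pr} characterized the subgame-perfect equilibria of time-inconsistent $n$-player games with drift control and proved convergence when the mean-field equilibrium is unique. \citet{cheng} studied a mean-field mean-variance game with peer-based risk aversion. Our starting point is \citet{lxy}, who extended the model of \citet{landriault} to $n$ competing agents. For two agents, they report at most three linear equilibria outside a degenerate case \cite[Remark 2.5]{lxy}. They leave the heterogeneous game with an arbitrary number of agents unsolved.

The largest possible number of equilibria measures how complicated a complete solution of a game has to be. \citet{mm} determined it for regular totally mixed equilibria of finite games. \citet{engwerda} showed that an $n$-player linear-quadratic game with one scalar state can have up to $2^n-1$ linear feedback equilibria. In the game of \cite{lxy}, each agent has one control and a bounded number of parameters, and the agents interact only through the average wealth. It is therefore natural to guess that, at least under weak competition, each agent simply chooses a root of his or her own cubic. This would give at most $3^n$ equilibria.

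In this paper, we show that the maximal number is far larger. We consider stationary affine feedback strategies of the whole wealth vector, and we make three contributions.

First, for every $n\ge2$ we find an open set of games with at least $2^{\lfloor n^2/4\rfloor}$ isolated equilibria (Theorem \ref{th:het}). The agents form two groups, called followers and leaders. For each follower and each leader, we may prescribe whether the follower's investment rises or falls with that leader's wealth. Every such prescription is realized by an equilibrium of one and the same game.

Second, heterogeneity is not needed. For large $n$ divisible by four, identical agents can have $2^{n^2/4-O(n\log n)}$ isolated asymmetric equilibria (Theorem \ref{th:hom}). In these equilibria, a follower's response to each single leader stays bounded away from zero as the competition parameter vanishes.

Finally, we prove the upper bound $2^{48n^2}$ for a class of games that contains all games with independent stocks and all homogeneous games (Theorem \ref{th:upper}). In that class, the maximal number of isolated affine equilibria is thus $2^{\Theta(n^2)}$. For general parameters, our upper bound loses a factor $\log n$ in the exponent. We know of no earlier superexponential lower bound for this model.

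The lower bounds come from a Lyapunov--Schmidt reduction at a resonance, and the upper bounds use a theorem of \citet{milnor}. Both tools are classical. The new observation behind the lower bounds is that idiosyncratic noise puts an \emph{entrywise} square into the reduced equation, which gives every follower--leader pair its own choice between two roots. These are worst-case results. In our examples, competition is weak, the tuning depends on $n$, and each agent's investment decreases with his or her own wealth.

The paper is organized as follows. Section \ref{sec:game} formulates the game and characterizes its affine equilibria. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:num} gives an example with zero interest rate that also meets the restriction on the hazard rate in \cite{lxy}. The longer proofs are in the appendices.

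\section{The $n$-agent game}\label{sec:game}

In Subsection \ref{sub:model}, we recall the model and define equilibrium. In Subsection \ref{sub:best}, we reduce the equilibrium condition to algebraic equations.

\subsection{Model formulation}\label{sub:model}

Let $n\ge2$, and let $W_1,\dots,W_n,B$ be independent Brownian motions. The horizon $\tau$ is independent of them and exponentially distributed with rate $\la>0$. If agent $i$ holds the amount $\pi_i$ in stock $i$, then the agent's wealth satisfies
\begin{equation}\label{eq:X}
\drm X_i=[rX_i+(b_i-r)\pi_i]\,\drm t+\xi_i\pi_i\,\drm W_i+\sigma_i\pi_i\,\drm B,
\end{equation}
in which $b_i>r\ge0$, $\xi_i,\sigma_i\ge0$, and $\xi_i+\sigma_i>0$. Write $\overline X=n^{-1}\sum_jX_j$. At the wealth vector $x\in\R^n$, the agent's objective is
\[
J_i(x;\pi)=(\mu_{i1}x_i+\mu_{i2})\,\E_x\big[X_i(\tau)-\phi_i\overline X(\tau)\big]
-\gamma_i\operatorname{Var}_x\big[X_i(\tau)-\phi_i\overline X(\tau)\big],
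\]
with $\phi_i\in[0,1]$, $\gamma_i>0$, and $\mu_{i1},\mu_{i2}\ge0$. Open sets of parameters are understood relative to these constraints.

An \emph{affine profile} is a pair $(K,k)\in\R^{n\times n}\times\R^n$. It stands for the feedback rules
\[
(b_i-r)\pi_i(x)=(Kx+k)_i,\qquad i=1,\dots,n.
\]

\begin{definition}[Affine equilibrium]\label{def:eq}
An affine profile $\pi$ is admissible if $\E_x|X(\tau)|^2<\infty$ for all $x$. For $v\in\R$ and $\Delta>0$, let $\pi^{i,v,\Delta}$ be obtained from $\pi$ by setting $(b_i-r)\pi_i=v$ during $[0,\Delta)$. The other agents keep their feedback rules throughout. An admissible profile is an affine equilibrium if, for all $i$, $x$, and $v$,
\[
\liminf_{\Delta\downarrow0}\frac{J_i(x;\pi)-J_i(x;\pi^{i,v,\Delta})}{\Delta}\ge0 .
\]
\end{definition}

It suffices to consider deviations at time zero, because the profile is stationary and $\tau$ is memoryless. The exponential moment bounds in \cite[Definition 2.1]{lxy} hold automatically for affine profiles.

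\begin{remark}\label{rem:notion}
Definition \ref{def:eq} is the closed-loop reading of \cite[Definition 2.2]{lxy}, with feedback from all of $x$. For $n=2$, the vector $x$ carries the same information as the state used there. When matching coefficients, \citet{lxy} treat the rivals' positions as constants. We retain the dependence of these positions on wealth, including the wealth of the deviating agent. Our equations therefore differ from theirs when the agents interact.
\end{remark}

\subsection{Best responses}\label{sub:best}

Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and put $\La=\la-2r$. We use the normalized parameters
\[
\ve_i=\frac{\xi_i^2}{(b_i-r)^2},\qquad
\varsigma_i=\frac{\sigma_i}{b_i-r},\qquad
q_i=\frac{\phi_i}{n-\phi_i},\qquad
(\kappa_i,\nu_i)=\frac{(\mu_{i1},\mu_{i2})}{2\gamma_i(1-\phi_i/n)}.
\]
Any values $\ve_i>0$, $\varsigma_i,\kappa_i,\nu_i\ge0$, and $0\le q_i\le1/(n-1)$ come from a game, whatever the choice of $b_i>r$ and $\gamma_i>0$. With $c_i=e_i-q_i\sum_{j\ne i}e_j$, the objective $J_i$ is a positive multiple of
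\begin{equation}\label{eq:J}
2(\kappa_ix_i+\nu_i)\,\E_x[c_i\cdot X(\tau)]-\operatorname{Var}_x[c_i\cdot X(\tau)].
\end{equation}
Let $\Sigma=\diag(\ve)+\varsigma\varsigma^\top$, and let $\circ$ denote the entrywise product. On symmetric matrices, define
\[
\cL_KP=2rP+K^\top P+PK+K^\top(\Sigma\circ P)K .
\]
The moments of $c_i\cdot X(\tau)$ are determined by vectors $a^i,\ell^i$ and a symmetric matrix $P^i$ that solve
\begin{equation}\label{eq:mom}
\begin{gathered}
(\la-r-K^\top)a^i=\la c_i,\qquad (\la-\cL_K)P^i=\la c_ic_i^\top,\\
(\la-r-K^\top)\ell^i=P^ik+K^\top(\Sigma\circ P^i)k .
\end{gathered}
\end{equation}
The next theorem follows from the usual first-order expansion \cite{bkm,hezhou}. We prove it in Appendix \ref{app:ver}.

\begin{theorem}[Verification theorem]\label{th:ver}
The profile $(K,k)$ is admissible if and only if every eigenvalue of $\cL_K$ has real part less than $\la$. In that case, \eqref{eq:mom} has a unique solution, and $(K,k)$ is an affine equilibrium if and only if, for all $i$ and $j$,
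\begin{align}
\Phi_{ij}(K)&:=(\kappa_i\mathbf 1_{\{i=j\}}+a^i_j)a^i_i-P^i_{ij}-[(\Sigma\circ P^i)K]_{ij}=0,\label{eq:Phi}\\
[N(K)k]_i&:=\la^{-1}(a^i\cdot k)a^i_i-\ell^i_i-[(\Sigma\circ P^i)k]_i=-\nu_ia^i_i .\label{eq:N}
\end{align}
\end{theorem}

In particular, admissibility is an open condition on $K$ and the parameters, and $\Phi$ and $N$ are analytic where it holds. We call an equilibrium \emph{nondegenerate} if the derivative $D\Phi(K)$ and the matrix $N(K)$ are invertible. By the implicit function theorem, such an equilibrium is isolated among affine equilibria and persists under small changes of all parameters.

\section{Lower bounds}\label{sec:lower}

We start from games with independent stocks, that is, $\sigma_i=0$ for all $i$. Subsection \ref{sub:res} reduces the problem near a resonance to a quadratic system. Subsections \ref{sub:het} and \ref{sub:hom} solve this system for heterogeneous and homogeneous agents, respectively.

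\subsection{Resonance and the reduced equation}\label{sub:res}

Consider an agent with parameters $(\ve,\kappa)$ and a slope $z$ such that $\La-2z-\ve z^2>0$. Define
\[
a=\frac{\la}{\la-r-z},\qquad h=\frac{\la}{\La-2z-\ve z^2},\qquad y=(1+\ve z)h,\qquad f(z)=(\kappa+a)a-y .
\]
After clearing denominators, $f(z)=0$ is the single-agent cubic of \cite{landriault} and \cite[Corollary 2.2]{lxy}. We also need
\begin{equation}\label{eq:R}
f'(z)=\frac{(\kappa+2a)a^2-2y^2}{\la}-\ve h,\qquad
R(v):=\frac{a^2}{\la-r-v}-\frac{y}{\La-z-v}-\ve h,
\end{equation}
and the symmetric function
\begin{equation}\label{eq:T}
\begin{aligned}
T(v,v')&:=\frac{\la}{\La-v-v'}-\frac{\la^2}{(\la-r-v)(\la-r-v')}\\
&\phantom{:}=\frac{\la(r+v)(r+v')}{(\La-v-v')(\la-r-v)(\la-r-v')} .
\end{aligned}
\end{equation}
In the agent's equilibrium condition, $R(v)$ multiplies the weight placed on the wealth of a rival whose own slope is $v$. If $R(v)=0$ and there is no competition, that weight is undetermined.

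Divide the agents into nonempty sets $F$ (followers) and $L$ (leaders). Followers have parameters $\ve_F,\kappa_F>0$ and slope $z$. Leaders have parameters $\ve_L,\kappa_L>0$ and slope $w$. We attach the subscripts $F$ and $L$ to $a,h,y,f,R$ accordingly, and we write $T=T(z,w)$.

\begin{definition}[Resonant data]\label{def:res}
The data $(\la,r,\ve_F,\kappa_F,\ve_L,\kappa_L,z,w)$ are resonant if the following conditions hold.
\begin{itemize}
\item[$(1)$] $h_F,h_L>0$, and $z$ and $w$ are simple zeros of $f_F$ and $f_L$.
\item[$(2)$] $R_F(w)=0$. Moreover, along a specified smooth curve of parameters through the data, with $z$ and $w$ continued as zeros, $R_F(w)$ has nonzero derivative.
\item[$(3)$] The numbers $T$, $R_F(z)$, $R_F(-r)$, $R_L(z)$, $R_L(w)$, and $R_L(-r)$ are nonzero.
\item[$(4)$] $w(\La-w)R_L(z)<0$.
\end{itemize}
\end{definition}

Condition (1) makes $y_F$, $y_L$, and all the denominators involved positive. For $U\in\R^{F\times L}$, put
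\[
K(U)=\begin{pmatrix}zI&U\\0&wI\end{pmatrix},\qquad
\rho_i=\sum_{j\in L}U_{ij},\qquad \chi_j=\sum_{i\in F}U_{ij}.
\]
For resonant data without competition, every $K(U)$ turns out to be an equilibrium slope matrix. The following proposition identifies matrices $U$ that survive when competition is introduced.

\begin{proposition}[Reduced equation]\label{pr:red}
Given resonant data, there are constants $\alpha,\beta_1,\beta_2,\beta_3,\eta_1,\eta_2$, independent of $|F|$ and $|L|$, such that $\alpha T<0$ and the following holds. Fix $q_F,q_L>0$ and $\delta\in\R$, and define, for $i\in F$ and $j\in L$,
\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi_{ij}(U)={}&\delta U_{ij}+q_F(T+\eta_2\chi_j)\\
&+q_L\big(\alpha U_{ij}^2+\eta_1\rho_i+\beta_1\rho_iU_{ij}+\beta_2\chi_jU_{ij}+\beta_3\rho_i\chi_j\big).
\end{aligned}
\end{equation}
There is a family of games, indexed by small $t>0$, with $q_i=tq_F$ on $F$ and $q_i=tq_L$ on $L$, whose data lie on the curve in Definition \ref{def:res}$(2)$ within $O(t)$ of the given data. The $\nu_i$ are arbitrary. If $\Psi(U)=0$ and $D\Psi(U)$ is invertible, then for all small $t$ the game has a nondegenerate affine equilibrium, whose matrix $K$ tends to $K(U)$ as $t\to0$.
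\end{proposition}

\begin{proof}
See Appendix \ref{app:red}.
\end{proof}

The term $\alpha U_{ij}^2$ has a simple source. Follower $i$'s wealth affects leader $j$'s position, and hence the idiosyncratic risk in $X_j$. This risk feeds back into the follower's variance with a weight proportional to $U_{ij}^2$.

\subsection{Heterogeneous $n$-agent game}\label{sub:het}

\begin{theorem}\label{th:het}
Let $n\ge2$, and let $\{1,\dots,n\}=F\cup L$ be a partition into nonempty sets. There is a nonempty open set of parameters with the following property. For every game in this set and every $S\in\{-1,1\}^{F\times L}$, the game has a nondegenerate affine equilibrium with
\[
S_{ij}K_{ij}>0\qquad\text{for all } i\in F,\ j\in L .
\]
The set can be chosen to contain games with independent stocks and arbitrarily small $\phi_i>0$. For $|F|=\lfloor n/2\rfloor$, every game in the set has at least $2^{\lfloor n^2/4\rfloor}$ isolated affine equilibria.
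\end{theorem}

\begin{proof}
Take $\la=1$ and $r=3$, so that $\La=-5$. For the followers, take
\[
z=-5,\qquad \ve_F=\tfrac1{41},\qquad \kappa_F=\tfrac4{15}.
\]
Then $a_F=\frac13$, $h_F=\frac{41}{180}$, and $y_F=\frac15$. Hence $f_F(z)=0$, $f_F'(z)=\frac{49}{2700}$, and
\[
R_F(v)=-\frac1{9(2+v)}+\frac1{5v}-\frac1{180}.
\]
It follows that $R_F(-4)=0$, $R_F'(-4)>0$, $R_F(-5)<0$, and $R_F(-3)>0$.

For the leaders, let $h>1$ and take
\[
w=-4,\qquad \ve_L=\frac{3h-1}{16h},\qquad \kappa_L=\frac h2 .
\]
Then $a_L=\frac12$, $h_L=h$, $y_L=(1+h)/4$, and $f_L(w)=0$. Furthermore, $T=\frac1{12}$ and
\[
f_L'(w)=\frac{(1-2h)(3+h)}{16},\quad R_L(z)=\frac{1-3h}{12},\quad
R_L(w)=\frac{5-13h}{48},\quad R_L(-r)=\frac{3-5h}{16}.
\]
Also $w(\La-w)=4$. Varying $\kappa_L$ moves $w$ with nonzero speed, which supplies the curve in Definition \ref{def:res}(2). Thus the data are resonant.

We now let $h\to\infty$ in the formulas of Appendix \ref{app:red}. By \eqref{eq:om}, we have $\omega=1/(3h-1)$, and $a_*,p_*$ are bounded. By \eqref{eq:oms}, the constants $\omega_0,\omega_1,\omega_2$ are $O(1/h)$. By Step 5 of that appendix, $\eta_1,\beta_1,\beta_2,\beta_3$ are therefore $O(1/h)$, and $\eta_2$ does not depend on $h$. On the other hand, \eqref{eq:p} gives $p_3=19h/180$, so \eqref{eq:alpha} gives $\alpha=-19/8640$ for every $h$.

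Choose $\delta=0$, $q_L=1$, and $q_F=1/h$. As polynomials in $V$,
\[
h\,\Psi_{ij}(h^{-1/2}V)=\frac1{12}-\frac{19}{8640}V_{ij}^2+O(h^{-1/2}),
\]
where the error is measured coefficient by coefficient. For each sign matrix $S$, the limiting system has the zero $V=\sqrt{720/19}\,S$, at which its derivative is invertible. Fix $h$ so large that all these finitely many zeros persist, with the same signs and with invertible derivatives.

Proposition \ref{pr:red} gives the corresponding nondegenerate equilibria simultaneously, for all small $t>0$. They persist, with the same signs, in a neighborhood of each of these games.
\end{proof}

\subsection{Homogeneous $n$-agent game}\label{sub:hom}

For identical agents, we can no longer adjust the two groups separately to make the row and column sums in \eqref{eq:Psi} negligible. We instead keep these sums constant. Call a sign matrix \emph{balanced} if all its row and column sums vanish.

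\begin{proposition}\label{pr:bal}
Given resonant data, there is $c>0$ with the following property. Let $|F|=|L|=m$ be even and sufficiently large, and let $q_F=q_L=1$. For a suitable $\delta$ and all small $t>0$, the game in Proposition \ref{pr:red} has, for every balanced $S$, a nondegenerate affine equilibrium with $S_{ij}K_{ij}\ge c$ on $F\times L$. There are at least $2^{m^2}(m+1)^{-2m}$ balanced matrices.
\end{proposition}

\begin{proof}
Divide $\Psi$ by $\alpha$ and keep the same letters for the coefficients. Then $\alpha=1$ and $T<0$. For small $\zeta\in\R$, put
\[
\delta=-(\beta_1+\beta_2+2/m)\zeta,\qquad
u^2=-T-(\eta_1+\eta_2)\zeta+(m^{-2}-\beta_3)\zeta^2,\qquad u>0.
\]
For every balanced $S$, the matrix $U_{ij}=\zeta/m+uS_{ij}$ has $\rho_i=\chi_j=\zeta$ and satisfies $\Psi(U)=0$. We will choose $\zeta$ so that $D\Psi$ is invertible at all these zeros.

Suppose that $D\Psi(U)V=0$, and let $\rho',\chi'$ be the vectors of row and column sums of $V$. With $g_l=\eta_l+(\beta_3+\beta_l/m)\zeta$ for $l=1,2$, this equation reads
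\begin{equation}\label{eq:ker}
2V_{ij}+\beta_1\rho_i'+\beta_2\chi_j'+u^{-1}S_{ij}(g_1\rho_i'+g_2\chi_j')=0 .
\end{equation}
For large $m$, the numbers $2+m\beta_1$, $2+m\beta_2$, and $2+m\beta_1+m\beta_2$ are nonzero. Summing \eqref{eq:ker} over both indices gives $\sum_{i,j}V_{ij}=0$. Summing over one index then gives
\begin{equation}\label{eq:rc}
(2+m\beta_1)u\rho'=-g_2S\chi',\qquad (2+m\beta_2)u\chi'=-g_1S^\top\rho' .
\end{equation}
If $V\ne0$, then \eqref{eq:ker} and \eqref{eq:rc} force $\rho'\ne0$. Consequently, for some eigenvalue $s$ of $SS^\top$,
\begin{equation}\label{eq:bad}
(2+m\beta_1)(2+m\beta_2)u^2=s\,g_1g_2 .
\end{equation}

We claim that, for large $m$, there is no $s$ for which \eqref{eq:bad} is an identity in $\zeta$. If it is one, then evaluation at $\zeta=0$ shows that $\eta_1\eta_2\ne0$ and that
\[
\eta_1\eta_2u^2=-Tg_1g_2\qquad\text{for all }\zeta.
\]
If this happens for infinitely many $m$, the last equation is a polynomial identity in $(\zeta,1/m)$. The coefficients of $\zeta/m$ and $\zeta^2/m^2$ give
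\[
\eta_1\beta_2+\eta_2\beta_1=0,\qquad \eta_1\eta_2=-T\beta_1\beta_2 .
\]
The real numbers $\eta_1\beta_2$ and $\eta_2\beta_1$ then have sum zero and product $-(\eta_1\eta_2)^2/T>0$. This is impossible, which proves the claim.

For fixed large $m$, equation \eqref{eq:bad} thus excludes only finitely many $\zeta$ as $S$ and $s$ vary. Choose a sufficiently small $\zeta$ that is not excluded, and apply Proposition \ref{pr:red}. We may take $c=\frac12\sqrt{-T}$.

It remains to count. There are $\binom m{m/2}^{m/2}$ sign matrices of size $(m/2)\times m$ with zero row sums. Their vectors of column sums take at most $(m+1)^m$ values. By the Cauchy--Schwarz inequality, at least $\binom m{m/2}^m(m+1)^{-m}$ ordered pairs $(A,A')$ have equal column sums. Placing $A$ above $-A'$ gives a balanced matrix. Since $\binom m{m/2}\ge2^m/(m+1)$, the bound follows. (The precise asymptotics are due to \citet{cm}.)
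\end{proof}

To apply this proposition to identical agents, we need two roots of the \emph{same} cubic to resonate.

\begin{theorem}\label{th:hom}
There is $c>0$ such that the following holds for all sufficiently large $n$ divisible by four. Fix a partition with $|F|=|L|=n/2$. For every sufficiently small $\phi>0$, depending on $n$, there is a game with identical agents, independent stocks, and competition parameter $\phi$ that has at least
\[
2^{n^2/4}\,(n/2+1)^{-n}
\]
nondegenerate affine equilibria satisfying $|K_{ij}|\ge c$ on $F\times L$. As $\phi\to0$, the other parameters of the game converge to values that do not depend on $n$.
\end{theorem}

\begin{proof}
By Proposition \ref{pr:bal}, it suffices to find resonant data with $\ve_F=\ve_L$ and $\kappa_F=\kappa_L$, such that these equalities also hold along the curve in Definition \ref{def:res}(2). Fix $\la=1$ and $\ve_F=\ve_L=\frac29$, and regard $r$ and $\kappa=\kappa_F=\kappa_L$ as variables. At $(r,\kappa)=(1,0)$, the cubic has the roots $z=-3$ and $w=-1$, with
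\[
(a_F,h_F,y_F)=(\tfrac13,\tfrac13,\tfrac19),\quad f'(z)=-\tfrac2{81},\qquad
(a_L,h_L,y_L)=(1,\tfrac97,1),\quad f'(w)=-\tfrac27 .
\]
At this point,
\[
R_F(v)=-\frac1{9v}-\frac1{9(2-v)}-\frac2{27},\qquad R_L(v)=-\frac27 .
\]
Thus $R_F(w)=0$, $R_F'(w)=\frac8{81}$, and $R_F(z)=-\frac8{135}$. The data are not yet resonant, because $\kappa$, $r+w$, and $\La-w$ vanish. We therefore move along the curve $R_F(w)=0$.

We have $\partial_\kappa f=a$ and $\partial_rf=(\kappa+2a)a^2-2yh$. Implicit differentiation at $(1,0)$ gives
\[
\drm z=\tfrac{27}2\,\drm\kappa,\qquad \drm w=-2\,\drm r+\tfrac72\,\drm\kappa .
\]
Also $\drm a_F=\frac19(\drm r+\drm z)$ and $\drm h_F=\frac29\drm r+\frac2{27}\drm z$. Substituting $y_F=(\kappa+a_F)a_F$ in \eqref{eq:R} and differentiating, we obtain
\[
243\,\drm[R_F(w)]=21\,\drm r+5\,\drm z+24\,\drm w-27\,\drm\kappa=-27\,\drm r+\tfrac{249}2\,\drm\kappa .
\]
Hence $R_F(w)=0$ along a curve $r=1+\frac{83}{18}\kappa+O(\kappa^2)$, on which
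\[
r+w=-\tfrac{10}9\kappa+O(\kappa^2),\qquad \La-w=-\tfrac72\kappa+O(\kappa^2).
\]

Fix a point of this curve with $\kappa>0$ small. Then $T\ne0$ by \eqref{eq:T}. The function $R_F$ is strictly increasing near $-1$ and vanishes at $w\ne-r$, so $R_F(-r)\ne0$. Condition (1) and the rest of condition (3) hold by continuity. Condition (4) holds because its three factors are negative. Condition (2) holds for the curve along which only $r$ varies.
\end{proof}

\begin{remark}
As $\phi\to0$, these equilibria do not approach the single-agent strategies of \cite[Corollary 2.2]{lxy}. Nor are they close to rules that depend only on own and average wealth, since each follower responds positively to half of the leaders and negatively to the other half. They are asymmetric, so the theorem makes no claim about the symmetric equilibria used for the mean-field limit in \cite{lxy}.
\end{remark}

\begin{remark}
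Under Definition \ref{def:eq}, two agents can already have more than three isolated equilibria. Change $r$ slightly in the data just constructed, so that $R_F(w)\ne0$. Without competition, every diagonal matrix with entries in $\{z,w\}$ is a zero of $\Phi$. By the computations of Appendix \ref{app:red} with $U=0$, both $D\Phi$ and $N$ are diagonal there, and their entries are nonzero values of $f'$ and $R$. These $2^n$ equilibria persist for small $\phi>0$.
\end{remark}

\section{Upper bounds}\label{sec:upper}

We use the following result of \citet[Theorem 2]{milnor}. The common zero set in $\R^p$ of finitely many polynomials of degree at most $d$ has at most $d(2d-1)^{p-1}$ connected components, whatever the number of polynomials. The matrices $P^1,\dots,P^n$ contain about $n^3/2$ unknowns. The main step below expresses them through $O(n^2)$ unknowns while keeping the degree bounded.

\begin{theorem}\label{th:upper}
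\leavevmode
\begin{itemize}
\item[$(1)$] There is an absolute constant $C$ such that every game has at most $2^{Cn^2\log n}$ isolated affine equilibria.
\item[$(2)$] Suppose that $\sigma_i/(b_i-r)$ does not depend on $i$, as is the case for independent stocks and for identical agents. Then there are at most $2^{48n^2}$ isolated affine equilibria.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Solve \eqref{eq:mom} by Cramer's rule and clear the denominators in \eqref{eq:Phi} and \eqref{eq:N}. This gives polynomial equations of degree $O(n^2)$ in the $n^2+n$ unknowns $(K,k)$. On the open set of admissible profiles, their solutions are exactly the equilibria. Each isolated equilibrium is therefore a component of the zero set, and Milnor's bound applies.

(2) Write $\varsigma$ for the common value of the $\varsigma_i$. On all complex $n\times n$ matrices, define
\[
\cL^0Z=2rZ+K^\top Z+ZK+\varsigma^2K^\top ZK .
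\]
With $d^i_l=\ve_lP^i_{ll}$, the equation for $P^i$ becomes
\[
(\la-\cL^0)P^i=\la c_ic_i^\top+K^\top\diag(d^i)K .
\]

We first show that $\la-\cL^0$ is invertible when $K$ is admissible. Let $v^\top K=\mu v^\top$ with $v\in\mathbb C^n\setminus\{0\}$, and let $Y$ be the wealth process under the admissible profile $(K,0)$. It\^o's formula gives
\[
\E_x|v^\top Y(t)|^2\ge|v^\top x|^2\exp\{(2r+2\operatorname{Re}\mu+\varsigma^2|\mu|^2)t\}.
\]
Hence $2r+2\operatorname{Re}\mu+\varsigma^2|\mu|^2<\la$. The eigenvalues of $\cL^0$ are $2r+\mu+\mu'+\varsigma^2\mu\mu'$, where $\mu,\mu'$ are eigenvalues of $K$. Since $2|\mu\mu'|\le|\mu|^2+|\mu'|^2$, they all have real part less than $\la$.

Next, fix the list of Jordan block sizes of $K$. There are at most $2^{n-1}$ such lists. Let $\mathfrak B$ be the algebra of complex block-diagonal matrices whose blocks have these sizes and are upper triangular Toeplitz. It has dimension $n$; fix a basis $B_1,\dots,B_n$. By the Jordan decomposition, $K\in Q\mathfrak BQ'$ for some invertible $Q$, with $Q'=Q^{-1}$.

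The operators $Z\mapsto A^\top ZA'$, with $A,A'\in Q\mathfrak BQ'$, span a unital algebra that contains $\la-\cL^0$. By the Cayley--Hamilton theorem, this algebra also contains $(\la-\cL^0)^{-1}$. Thus there is $\Gamma\in\mathbb C^{n\times n}$, the same for all $i$, such that
\begin{equation}\label{eq:lift}
P^i=\operatorname{Re}\sum_{j,l=1}^n\Gamma_{jl}\,(QB_jQ')^\top\big[\la c_ic_i^\top+K^\top\diag(d^i)K\big](QB_lQ') .
\end{equation}

Now treat $K$, $k$, the vectors $a^i,\ell^i,d^i$, and the real and imaginary parts of $Q,Q',\Gamma$ as independent variables. There are $10n^2+n\le11n^2$ of them. \emph{Define} $P^i$ by \eqref{eq:lift}, a polynomial of degree at most $8$. Let $\mathcal V$ be the set on which all the $P^i$ are symmetric and \eqref{eq:mom}--\eqref{eq:N} hold. These equations have degree at most $10$, so $\mathcal V$ has at most $19^{11n^2}$ components.

We have shown that every equilibrium with the given block sizes is the projection of a point of $\mathcal V$. Conversely, by Theorem \ref{th:ver}, every point of $\mathcal V$ with admissible $(K,k)$ projects to an equilibrium. Since admissibility is open, the fiber over an isolated equilibrium is both open and closed in $\mathcal V$. Distinct isolated equilibria with these block sizes therefore account for distinct components. Their total number is at most $2^{n-1}19^{11n^2}\le2^{48n^2}$.
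\end{proof}

Combining this theorem with Theorem \ref{th:het}, we obtain the order of the exponent.

\begin{corollary}
Let $\mathcal N_n$ be the maximal number of isolated affine equilibria among the $n$-agent games in which $\sigma_i/(b_i-r)$ does not depend on $i$. Then, for all $n\ge2$,
\[
\lfloor n^2/4\rfloor\le\log_2\mathcal N_n\le48n^2 .
\]
\end{corollary}

We do not know whether the factor $\log n$ in Theorem \ref{th:upper}(1) can be removed.

\section{A numerical example}\label{sec:num}

The examples in Section \ref{sec:lower} have $r>\la$. They are admissible, but they do not satisfy the sufficient condition for admissibility in \cite[Assumption 2.1]{lxy}. The following exact example shows that imposing that condition does not change the order of the exponent.

Take $\la=1$, $r=0$, and $\kappa_F=\kappa_L=1/60$, with the remaining data as follows.
\[
\renewcommand{\arraystretch}{1.4}
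\begin{array}{cccccccccc}
\toprule
&\text{slope}&\ve&a&h&y&f'&R(z)&R(w)&R(0)\\
\midrule
F&z=-\frac13&\frac{15}{97}&\frac34&\frac{97}{160}&\frac{23}{40}&\frac{157}{1600}&-\frac{27}{1600}&0&\frac3{80}\\
L&w=-\frac15&\frac5{103}&\frac56&\frac{103}{144}&\frac{17}{24}&\frac{113}{864}&\frac5{207}&\frac{115}{3024}&\frac5{72}\\
\bottomrule
\end{array}
\]
Moreover, $T=\frac5{184}$, $w(\La-w)=-\frac6{25}$, and $R_F'(w)=\frac{25}{64}-\frac{45}{184}>0$. The data are resonant, with $\kappa_L$ as the varying parameter. By Proposition \ref{pr:bal}, for every large $n$ divisible by four there are games arbitrarily close to these data with $r=0$ and at least $2^{n^2/4}(n/2+1)^{-n}$ isolated affine equilibria.

For $r=\sigma_i=0$ and a root $z_i$ of agent $i$'s cubic, the explicit inequalities in \cite[Assumption 2.1]{lxy} read
\[
\la>2z_i+\ve_iz_i^2,\qquad \la>b_i+2z_i^2/b_i+2\ve_iz_i^2 .
\]
The first holds because $h_F,h_L>0$. With $b_i=\frac12$, the right side of the second equals $\frac12+\frac49+\frac{10}{291}<1$ for followers and $\frac12+\frac4{25}+\frac2{515}<1$ for leaders. Both inequalities persist in the nearby games. The remaining part of that assumption asks that the rivals' second moments grow at a rate below $\la$, which follows from the spectral condition in Theorem \ref{th:ver}.

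\appendix

\section{Proof of Theorem \ref{th:ver}}\label{app:ver}

\begin{proof}
\textbf{Step 1.} We first characterize admissibility. Let $Y$ be the difference of the wealth processes started at $x$ and at $0$. It is the wealth process of $(K,0)$, and It\^o's formula gives
\[
\E_x[Y(t)^\top PY(t)]=x^\top(e^{t\cL_K}P)x
\]
for symmetric $P$. If $(K,k)$ is admissible, then $e^{-\la t}e^{t\cL_K}$ is integrable over $[0,\infty)$. Hence all eigenvalues of $\cL_K$ have real part less than $\la$.

Conversely, assume this spectral condition. Since $|\E_xY(t)|^2\le\E_x|Y(t)|^2$, the eigenvalues of $r+K$ have real part less than $\la/2$. The generator of $X$ is
\[
\cA=\sum_j(rx_j+u_j)\partial_j+\frac12\sum_{j,l}\Sigma_{jl}u_ju_l\,\partial_j\partial_l,\qquad u=Kx+k .
\]
On polynomials of degree at most two, it is block triangular with diagonal blocks $\cL_K$, $r+K^\top$, and $0$. Thus the profile is admissible, \eqref{eq:mom} is uniquely solvable, and $\E_x[g(X(\tau))]=\la(\la-\cA)^{-1}g(x)$ for each such polynomial $g$. Comparing coefficients, we get
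\begin{align*}
G(x)&:=\E_x[c_i\cdot X(\tau)]=a^i\cdot x+\la^{-1}a^i\cdot k,\\
H(x)&:=\E_x[(c_i\cdot X(\tau))^2]=x^\top P^ix+2\ell^i\cdot x+\text{const}.
\end{align*}
In particular, $P^i$ is positive semidefinite.

\textbf{Step 2.} Let $X^\Delta$ be the wealth under $\pi^{i,v,\Delta}$, and let $\cA^v$ be $\cA$ with $u_i$ replaced by $v$. Put $\widehat g=\la(\la-\cA)^{-1}g$. By the Markov property and It\^o's formula,
\begin{align*}
\E_x[g(X^\Delta(\tau))]
&=\E_x\Big[\int_0^\Delta\la e^{-\la s}g(X^\Delta(s))\,\drm s+e^{-\la\Delta}\,\widehat g(X^\Delta(\Delta))\Big]\\
&=\widehat g(x)+\Delta(\cA^v-\cA)\widehat g(x)+o(\Delta).
\end{align*}
The right derivative of \eqref{eq:J} at $\Delta=0$ is therefore
\[
2(\kappa_ix_i+\nu_i+G)(\cA^v-\cA)G-(\cA^v-\cA)H .
\]
This polynomial in $v$ has degree at most two and vanishes at $v=u_i$. Its coefficient of $v^2$ is $-\Sigma_{ii}P^i_{ii}\le0$. It is nonpositive for all $v$ exactly when its derivative vanishes at $u_i$, that is, when
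\[
(\kappa_ix_i+\nu_i+G(x))a^i_i=(P^ix+\ell^i)_i+[(\Sigma\circ P^i)(Kx+k)]_i .
\]
The coefficients of $x_j$ give \eqref{eq:Phi}, and the constant term gives \eqref{eq:N}.
\end{proof}

\section{Proof of Proposition \ref{pr:red}}\label{app:red}

\begin{proof}
When considering one agent, we omit the superscripts of $a^i$ and $P^i$. The symbols $a_F$ and $a_L$ always denote the scalars of Subsection \ref{sub:res}.

\medskip
\noindent\textbf{Step 1.} We begin with $q_i=0$ for all $i$ and $K=K(U)$, at any point of the curve in Definition \ref{def:res}(2) close to the given data. Order the entries of a symmetric matrix by the blocks $FF$, $FL$, $LL$. Then $\la-\cL_K$ is triangular, and its diagonal entries are among
\[
\La-2z-\ve_Fz^2,\quad \La-2z,\quad \La-z-w,\quad \La-2w,\quad \La-2w-\ve_Lw^2 .
\]
These are positive, so $K(U)$ is admissible for every $U$.

For a leader $j$, we have $K^\top e_j=we_j$, and \eqref{eq:mom} gives $a=a_Le_j$ and $P=h_Le_je_j^\top$. For a follower $i$, all entries with an index in $F\setminus\{i\}$ vanish. The others are
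\begin{gather*}
a_i=a_F,\qquad a_j=p_0U_{ij},\\
P_{ii}=h_F,\qquad P_{ij}=p_1U_{ij},\qquad P_{jl}=p_2U_{ij}U_{il},\qquad P_{jj}=p_3U_{ij}^2,
\end{gather*}
for distinct $j,l\in L$, in which
\begin{equation}\label{eq:p}
p_0=\frac{a_F}{\la-r-w},\quad p_1=\frac{y_F}{\La-z-w},\quad
p_2=\frac{2p_1+\ve_Fh_F}{\La-2w},\quad p_3=\frac{2p_1+\ve_Fh_F}{\La-2w-\ve_Lw^2}.
\end{equation}
Substituting these expressions in \eqref{eq:Phi} and using $f_F(z)=f_L(w)=0$, we find
\begin{equation}\label{eq:base}
\Phi(K(U))=\begin{pmatrix}0&R_F(w)U\\0&0\end{pmatrix}.
\end{equation}
Similarly, $[N(K)k]_j=R_L(-r)k_j$ for $j\in L$. If $k$ vanishes on $L$, then $[N(K)k]_i=R_F(-r)k_i$ for $i\in F$. Hence $N$ is invertible at and near $K(U)$, and it remains only to solve $\Phi=0$.

\medskip
\noindent\textbf{Step 2.} Let $\delta'$ be a constant to be chosen in Step 5. By condition (2), we can select data on the curve, smoothly in $t$ near zero, such that $R_F(w)=t\delta'$. Put $q_i=tq_F$ on $F$ and $q_i=tq_L$ on $L$. Write
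\[
K=K_t(U)+tE,\qquad E_{ij}=0\quad\text{for } i\in F,\ j\in L,
\]
where $K_t(U)$ is formed with the roots $z,w$ at parameter $t$. For $t\ne0$, the pair $(U,E)$ gives affine coordinates on $\R^{n\times n}$.

By \eqref{eq:base}, $\Phi$ vanishes identically at $t=0$. Hence $t^{-1}\Phi$ extends smoothly to $t=0$. Its value there is $\dot\Phi$, plus $\delta'U$ in the $FL$ block. Here a dot denotes the derivative at the given resonant data and at $K(U)$, in the direction $\dot K=E$, with $\dot q_i=q_F$ on $F$ and $\dot q_i=q_L$ on $L$. For agent $i$, put $D=\diag(\ve_lP_{ll})$ and $\dot c=-\dot q_i\sum_{l\ne i}e_l$. Differentiating \eqref{eq:mom} gives
\begin{equation}\label{eq:lin}
\begin{aligned}
(\la-r-K^\top)\dot a&=\la\dot c+E^\top a,\\
(\la-\cL_K)\dot P&=\la(\dot ce_i^\top+e_i\dot c^\top)+E^\top P+PE+E^\top DK+K^\top DE .
\end{aligned}
\end{equation}
We solve $\dot\Phi=0$ for $E$ in the blocks $LF$, $LL$, and $FF$, in this order.

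\medskip
\noindent\textbf{Step 3.} Consider a leader $j$. The operator $\cL_K$ preserves the symmetric matrices supported in row and column $j$, so $\dot P$ has this support. For $i\in F$, \eqref{eq:lin} gives
\[
(\la-r-z)\dot a_i=a_LE_{ji}-\la q_L,\qquad (\La-z-w)\dot P_{ji}=y_LE_{ji}-\la q_L .
\]
Therefore
\[
\dot\Phi_{ji}=a_L\dot a_i-\dot P_{ji}-\ve_Lh_LE_{ji}=R_L(z)E_{ji}+q_LT .
\]
This vanishes exactly when $E_{ji}=q_L\omega$. In that case $\dot a_i=q_La_*$ and $\dot P_{ji}=q_Lp_*$, where
\begin{equation}\label{eq:om}
\omega=-\frac{T}{R_L(z)},\qquad a_*=\frac{a_L\omega-\la}{\la-r-z},\qquad p_*=\frac{y_L\omega-\la}{\La-z-w}.
\end{equation}
For $l\in L\setminus\{j\}$, the remaining entries of \eqref{eq:lin} then read
\begin{align*}
(\la-r-w)\dot a_l&=a_LE_{jl}+q_L(a_*\chi_l-\la),&
(\La-2w)\dot P_{jl}&=y_LE_{jl}+q_L(p_*\chi_l-\la),\\
(\la-r-w)\dot a_j&=a_LE_{jj}+q_La_*\chi_j,&
(\la/h_L)\dot P_{jj}&=2y_LE_{jj}+2q_Lp_*\chi_j .
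\end{align*}
We insert these in
\begin{align*}
\dot\Phi_{jl}&=a_L\dot a_l-\dot P_{jl}-\ve_Lh_LE_{jl},\\
\dot\Phi_{jj}&=(\kappa_L+2a_L)\dot a_j-(1+\ve_Lw)\dot P_{jj}-\ve_Lh_LE_{jj}.
\end{align*}
The coefficients of $E_{jl}$ and $E_{jj}$ are $R_L(w)$ and $f_L'(w)$, respectively. The unique solution is $E_{jl}=q_L(\omega_0+\omega_1\chi_l)$ and $E_{jj}=q_L\omega_2\chi_j$, in which
\begin{equation}\label{eq:oms}
\begin{gathered}
\omega_0=-\frac{T(w,w)}{R_L(w)},\qquad
\omega_1=\frac1{R_L(w)}\Big(\frac{p_*}{\La-2w}-\frac{a_L^2a_*}{\la}\Big),\\
\omega_2=\frac{2y_Lp_*-(\kappa_L+2a_L)a_La_*}{\la f_L'(w)} .
\end{gathered}
\end{equation}
Consequently, for $i\in F$ and $j\in L$,
\begin{equation}\label{eq:Z}
Z_{ij}:=\sum_{l\in L}U_{il}E_{lj}=q_L\big[(\rho_i-U_{ij})(\omega_0+\omega_1\chi_j)+\omega_2\chi_jU_{ij}\big].
\end{equation}

\medskip
\noindent\textbf{Step 4.} Consider a follower $i$, and let $l\in F\setminus\{i\}$. With the $LF$ block found in Step 3, \eqref{eq:lin} gives
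\begin{align*}
(\la-r-z)\dot a_l&=a_FE_{il}-\la q_F+q_L\omega p_0\rho_i,\\
(\La-2z)\dot P_{il}&=y_FE_{il}-\la q_F+q_L\omega p_1\rho_i,\\
(\la-r-z)\dot a_i&=a_FE_{ii}+q_L\omega p_0\rho_i,\\
(\la/h_F)\dot P_{ii}&=2y_FE_{ii}+2q_L\omega p_1\rho_i .
\end{align*}
The expressions for $\dot\Phi_{il}$ and $\dot\Phi_{ii}$ are those of Step 3, with the follower's parameters. The coefficients of $E_{il}$ and $E_{ii}$ are $R_F(z)$ and $f_F'(z)$, so this block also has a unique solution.

In the rest of the proof, $C$ denotes constants that may change from one occurrence to the next and depend only on $(\la,r,\ve_F,\kappa_F,z,w)$. The solution has the form
\begin{equation}\label{eq:form}
\begin{aligned}
E_{il},\ \dot a_l,\ \dot P_{il}&=Cq_F+Cq_L\omega\rho_i\qquad(l\in F\setminus\{i\}),\\
E_{ii},\ \dot a_i,\ \dot P_{ii}&=Cq_L\omega\rho_i .
\end{aligned}
\end{equation}

\medskip
\noindent\textbf{Step 5.} For the same follower and $j\in L$, \eqref{eq:lin} gives
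\begin{align*}
(\la-r-w)\dot a_j={}&-\la q_F+\sum_{l\in F}\dot a_lU_{lj}+p_0Z_{ij},\\
(\La-z-w)\dot P_{ij}={}&-\la q_F+\sum_{l\in F}\dot P_{il}U_{lj}+p_1Z_{ij}
+\big[\ve_Fz\dot P_{ii}+(p_1+\ve_Fh_F)E_{ii}\big]U_{ij}\\
&+q_L\omega p_2\rho_iU_{ij}+q_L\omega(p_3-p_2+\ve_Lwp_3)U_{ij}^2 .
\end{align*}
The last line equals $\sum_{l\in L}E_{li}P_{lj}+E_{ji}D_{jj}w$, the leaders' contribution to $(E^\top P+E^\top DK)_{ij}$. Moreover,
\[
\dot\Phi_{ij}=a_F\dot a_j-\dot P_{ij}+(p_0\dot a_i-\ve_F\dot P_{ii})U_{ij}.
\]
By \eqref{eq:form}, each of the two sums over $F$ has the form
\[
(Cq_F+Cq_L\omega\rho_i)(\chi_j-U_{ij})+Cq_L\omega\rho_iU_{ij}.
\]
Using \eqref{eq:Z} and collecting terms, we obtain
\begin{align*}
\dot\Phi_{ij}={}&q_F\big[T+\eta_2(\chi_j-U_{ij})\big]\\
&+q_L\big[\alpha U_{ij}^2+\eta_1(\rho_i-U_{ij})+\beta_1\rho_iU_{ij}+\beta_2\chi_jU_{ij}+\beta_3\rho_i\chi_j\big],
\end{align*}
where
\[
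\eta_2=C,\qquad \eta_1=C\omega_0,\qquad \beta_1=C\omega,\qquad
\beta_2=C\omega_1+C\omega_2,\qquad \beta_3=C\omega+C\omega_1 .
\]
None of these constants depends on $|F|$ or $|L|$. Since $p_3-p_2=p_3\ve_Lw^2/(\La-2w)$, the coefficient of the entrywise square is
\begin{equation}\label{eq:alpha}
\alpha=-\frac{\omega(p_3-p_2+\ve_Lwp_3)}{\La-z-w}
=\frac{T\,p_3\,\ve_L\,w(\La-w)}{R_L(z)(\La-2w)(\La-z-w)} .
\end{equation}
As $p_3>0$, conditions (3) and (4) give $\alpha T<0$. Choose $\delta'=\delta+q_F\eta_2+q_L\eta_1$. Then
\[
\delta'U_{ij}+\dot\Phi_{ij}=\Psi_{ij}(U).
\]

\medskip
\noindent\textbf{Step 6.} At $t=0$, the blocks $LF$, $LL$, and $FF$ of the equation $t^{-1}\Phi=0$ form a triangular linear system for $E$. Its diagonal entries are among $R_L(z)$, $R_L(w)$, $f_L'(w)$, $R_F(z)$, and $f_F'(z)$, which are nonzero. Eliminating $E$ leaves the equation $\Psi(U)=0$. Hence the derivative of the full system with respect to $(U,E)$ is invertible whenever $D\Psi(U)$ is.

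At such a zero, the implicit function theorem gives a smooth solution $(U(t),E(t))$ for small $t$. For $t>0$, the matrix $K_t(U(t))+tE(t)$ is a zero of $\Phi$ at which $D\Phi$ is invertible, and it tends to $K(U)$ as $t\to0$. By Step 1, for small $t$ this matrix is admissible and $N$ is invertible there, so \eqref{eq:N} determines $k$. Theorem \ref{th:ver} now gives the required nondegenerate affine equilibrium.
\end{proof}

\end{document}
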